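# Optimal rates of exact and inexact proximal random reshuffling for nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Random reshuffling uses each of $n$ samples once per epoch. This paper determines what this restriction costs in nonsmooth convex composite optimization, where sampling with replacement has error $\mathcal O(1/\sqrt{nT})$ after $T$ epochs. With exact subgradients, the cost is about $\log_2\log_2 n$ epochs. After that many epochs of rapidly decreasing step sizes, proximal random reshuffling attains the optimal rate, which improves the known rate by a factor $n^{1/4}$. No linear-span method avoids this overhead. With inexact gradients, the cost is polynomial in $n$, even if the errors sum to zero at every point. The minimax error is then $\Theta(n^{-1/3}T^{-1/2})$ for bounded errors and $\Theta(n^{-1/4}T^{-1/2})$ for errors of bounded variance. These lower bounds hold for all randomized algorithms and all sample orders, and a new replay algorithm matches them. Both algorithms can be run with one proximal evaluation per epoch at an additive cost of $\mathcal O(1/T)$.

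**Keywords** random reshuffling, inexact gradient, proximal operator, nonsmooth optimization, oracle complexity

## 1 Introduction

Sparse recovery, robust regression and classification lead to problems of the form

$$\min_{x\in\mathbb R^d}\Big\{F(x)\triangleq f(x)+\phi(x)\Big\},\qquad f=\frac1n\sum_{i=1}^n f_i,\tag{1}$$

where $f$ is convex and Lipschitz and $\phi$ is a convex regularizer. With $nT$ independently sampled subgradients, stochastic proximal methods reach error $\mathcal O(1/\sqrt{nT})$, which is optimal [2, 3]. Implementations usually use random reshuffling (RR) instead and pass through the data in a fresh random order in each of $T$ epochs.

For smooth components, RR is well understood [4, 5] and is at least as good as independent sampling [6]. Less is known for nonsmooth components. Shamir [7] treated one pass over generalized linear losses. For general losses, Koren et al. [8] proved the rate $n^{-1/4}T^{-1/2}$ and showed that, with a constant step size, the average over the last epoch is no better. Liu and Zhou [9] obtained this rate, up to logarithms, for the last iterate of the proximal method. With one proximal evaluation per epoch, the known rate is $T^{-1/2}$ [10]. To our knowledge, it has been open whether RR can reach $1/\sqrt{nT}$.

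Gradient errors raise a second question. Jiang et al. [1] extended the inexact analysis of Schmidt et al. [11] to an RR method called IPG-RR; see [12] for nonconvex problems. In [1], sample $i$ returns $\nabla f_i(x)+e_i(x)$, and the errors are measured through their sum along an epoch. For full gradients and for independent sampling, bounded errors with $\sum_i e_i(x)=0$ do not change the rate. RR, however, evaluates the errors at different points, so it is unclear whether they still cancel.

Table 1 compares the results. The contributions are as follows.

(1) With exact subgradients, proximal RR with a suitable step-size schedule has error $\mathcal O\big(1/\sqrt{n(T-\lceil\log_2\log_2n\rceil)}\big)$ (Theorem 1). The threshold $\log_2\log_2 n$ is sharp for linear-span methods (Theorem 5).

(2) With inexact gradients, we determine the minimax error up to absolute constants, jointly in $n$, $T$, the error level and the bias (Theorems 2 and 4). Errors that cancel at every point can prevent IPG-RR from converging. They also make every without-replacement method polynomially slower than independent sampling.

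(3) One inexact proximal evaluation per epoch suffices, up to an additive $\mathcal O(1/T)$ term and a term for the proximal errors (Theorem 3).

**Table 1** Error after $T$ epochs for Lipschitz convex problems, omitting logarithms in earlier work.

| Work | Gradient | Proximal calls | Error |
|---|---|---|---|
| [10] | Exact | One per epoch | $T^{-1/2}$ |
| [8, 9] | Exact | Every step | $n^{-1/4}T^{-1/2}$ |
| This paper | Exact | Every step | $\Theta((nT)^{-1/2})$ if $T\ge2\lceil\log_2\log_2n\rceil$ |
| This paper | Zero-sum errors, bounded | Every step | $\Theta(n^{-1/3}T^{-1/2})$ |
| This paper | Zero-sum errors, bounded variance | Every step | $\Theta(n^{-1/4}T^{-1/2})$ |
| This paper | Any of the above | One per epoch | Additional $\mathcal O(1/T)$ |

Section 2 states the algorithms and theorems. Sections 3 and 4 prove the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

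**Notations and preliminaries.** Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $C$ denotes absolute constants. The ball of radius $D$ about $0$ is $\mathcal B$, with indicator function $I_{\mathcal B}$. The point $\mathrm{prox}_{\gamma,\phi}(y)$ minimizes $\phi(x)+\|x-y\|^2/(2\gamma)$, and $\mathrm{prox}^{\varepsilon}_{\gamma,\phi}(y)$ is the set of $\varepsilon$-minimizers. The Moreau envelope of $F$ is
$$M_\rho(x)=\min_u\{F(u)+\|x-u\|^2/(2\rho)\}.$$

## 2 Problem description and algorithm design

A call to sample $i$ at $x$ returns only the vector $g_i(x)$. The measurable maps $g_i$ are fixed before any permutation is drawn, and $\bar g=\frac1n\sum_i g_i$. Cost is measured in epochs.

**Assumption 1.** We have $n\ge4$. The function $f$ is convex and $G$-Lipschitz on $\mathbb R^d$, and $\phi$ is proper, closed and convex. The minimum $F_*$ of $F$ is attained at some $x_*\in\mathcal B$.

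**Assumption 2** (exact oracle). Each $f_i$ is convex and $G$-Lipschitz, and $g_i(x)\in\partial f_i(x)$.

**Assumption 3** (inexact oracle). We have $\operatorname{dom}\phi\subseteq\mathcal B$. For some $\beta,\sigma\in[0,G]$, some $p\in[2,\infty]$ and all $x$,
$$\operatorname{dist}(\bar g(x),\partial f(x))\le\beta,\qquad\Big(\frac1n\sum_i\|g_i(x)-\bar g(x)\|^p\Big)^{1/p}\le\sigma .$$
For $p=\infty$, the last expression is a maximum.

In the notation of [1], $\beta$ bounds the average error $\frac1n\sum_ie_i(x)$. Smoothness is not assumed.

### 2.1 CPG-RR algorithm

The cooled proximal gradient algorithm (CPG-RR) is stepwise proximal RR followed by one final proximal step.

**Algorithm 1** CPG-RR.

1. Require positive $\gamma_0,\dots,\gamma_T$. Set $x_0=0$.
2. For $t=0,\dots,T-1$, draw a uniform permutation $(\pi_0,\dots,\pi_{n-1})$ of $[n]$, set $x_t^0=x_t$, and compute
$$x_t^{j+1}=\mathrm{prox}_{\gamma_t,\phi}\big(x_t^j-\gamma_tg_{\pi_j}(x_t^j)\big)\quad(0\le j<n),\qquad x_{t+1}=x_t^n.$$
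3. Output $\hat x=\mathrm{prox}_{n\gamma_T,\phi}(x_T)$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and put $r_t=\sum_{s=t}^T\gamma_s$. Then
$$\mathbb E[F(\hat x)-F_*]\le\frac{D^2}{2nr_0}+25G^2\sum_{t=0}^{T-1}\frac{\gamma_t^2}{r_{t+1}}+\frac{n\gamma_TG^2}{2}.\tag{2}$$
In particular, let $K=T-\lceil\log_2\log_2n\rceil\ge1$ and $\gamma=D/(17G\sqrt{nK})$, and choose
$$\gamma_t=\gamma\,\frac{K-t}{K}\quad(0\le t<K),\qquad\gamma_{K+j}=\frac\gamma K\,2^{1-j-2^j}\quad(0\le j\le T-K).\tag{3}$$
Then $\mathbb E[F(\hat x)-F_*]\le34\,GD/\sqrt{nK}$.

**Remark 1.** The proof shows that the *mean* iterate within an epoch progresses as it would under independent sampling. Only the fluctuation around that mean is harmful, and the last few epochs remove it. Linear decay with moving comparison points comes from [13], and the Moreau envelope as a potential comes from [14].

### 2.2 RPG-RR algorithm

The following example shows why inexact gradients require a different method.

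**Example 1.** IPG-RR [1] takes $n$ inexact gradient steps and then one proximal step. Let $d=2$, $x_0=0$ and $f_i(x)=x_{(1)}$, and let $\phi$ be the indicator of $[-1,1]^2$. Fix $T$ and a step size $\gamma$.

There are finitely many sampling histories. History by history, give the errors small generic second coordinates with zero sum, so that distinct histories lead to distinct second coordinates in $(-1,1)$. A visited point then determines the set $S$ of samples already used in the current epoch. If $|S|\ge n/2$, let the first coordinate of $e_i$ be $-3$ for $i\notin S$ and $3(n-|S|)/|S|$ for $i\in S$. Set all unspecified error coordinates to zero.

Then $\sum_ie_i(x)=0$ and $\|e_i(x)\|\le4$ everywhere. Before projection, each epoch changes the first coordinate by $\gamma(2\lfloor n/2\rfloor-\lceil n/2\rceil)\ge0$. Hence every epoch iterate, and every average of them, has error at least $1$.

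Put $q=1-1/p$ and define the *effective epoch length*
$$m_*=\min\Big\{n,\ \big(Gn^q/\sigma\big)^{2/(2q+1)}\Big\}.\tag{4}$$
It is the largest real $m\le n$ with $\sigma(m/n)^q\le G/\sqrt m$. For $\sigma=G$, it equals $n^{2/3}$ if $p=\infty$ and $n^{1/2}$ if $p=2$.

The replay proximal gradient algorithm (RPG-RR) takes about $m_*$ steps per epoch. In the next epoch, it queries the same points again to estimate and remove the sampling bias.

**Algorithm 2** RPG-RR.

1. Set $m=\lfloor\min\{m_*,n/4\}\rfloor$, $\gamma=D/(G\sqrt{mT})$, $\theta=m\gamma$ and $x_0^0=a_0=0$.
2. For $t=0,\dots,T-1$, draw a uniform permutation $\pi$ and do the following.
   - *Replay*, if $t\ge1$. Set $x_t^0=x_{t-1}^m$ and
   $$\hat\xi_{t-1}=\frac1m\sum_{j=0}^{m-1}\big(g_{\pi_j}(x_{t-1}^j)-g_{t-1}^j\big),\qquad a_t=y_{t-1}-\theta\hat\xi_{t-1}.$$
   - *Descent.* For $0\le j<m$, set $g_t^j=g_{\pi_{m+j}}(x_t^j)$ and
   $$x_t^{j+1}=\arg\min_x\Big\{\langle g_t^j,x\rangle+\phi(x)+\frac{\|x-a_t\|^2}{2\theta}+\frac{\|x-x_t^j\|^2}{2\gamma}\Big\}.$$
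   - Set $y_t=\frac1m\sum_{j=1}^mx_t^j$ and skip the remaining samples.
3. Output $\bar y=\frac1T\sum_ty_t$.

**Theorem 2.** Under Assumptions 1 and 3, for every $T\ge1$,
$$\mathbb E[F(\bar y)-F_*]\le\frac{CGD}{\sqrt{m_*T}}+2\beta D.$$

**Remark 2.** Each descent step is one proximal evaluation, and the replay stores $m$ points. The update of $a_t$ is an extragradient correction in the spirit of [15].

### 2.3 One inexact proximal evaluation per epoch

Let $\tau=D/G$ and $s_0=0$. Before the permutation of epoch $t$ is drawn, compute $z_t\in\mathrm{prox}^{\varepsilon_t}_{\tau,\phi}(s_t)$. Run the epoch with $\phi$ replaced by
$$\psi_t=I_{\mathcal B}+\frac1{2\tau}\|\cdot-(2z_t-s_t)\|^2,$$
so that all inner steps are explicit. Let $y_t$ be the average of the new inner iterates, and set $s_{t+1}=s_t+y_t-z_t$. Output $\bar z=\frac1T\sum_tz_t$.

**Theorem 3.** Let Assumption 1 hold with $\operatorname{dom}\phi\subseteq\mathcal B$. Under Assumption 3, with the epochs of Algorithm 2,
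$$\mathbb E[F(\bar z)-F_*]\le\frac{CGD}{\sqrt{m_*T}}+\frac{CGD}{T}+2\beta D+\frac1T\sum_{t=0}^{T-1}\big(\varepsilon_t+3\sqrt{GD\varepsilon_t}\big).$$
Under Assumption 2, with the epochs of Algorithm 1 and constant step size $D/(G\sqrt{nT})$, the same bound holds with $m_*=n$ and $\beta=0$.

**Remark 3.** The outer recursion is Douglas–Rachford splitting [16]. Saving expensive calls through an inner subgradient loop goes back to [17, 18].

### 2.4 Lower bounds

A *$T$-epoch method* is any randomized algorithm that calls each sample at most once in each of $T$ epochs and then outputs $\hat x$. It may choose both the points and the order adaptively. It is a *linear-span method* if its queries and output lie in the span of the earlier answers. In both theorems below, $\phi=I_{\mathcal B}$.

**Theorem 4.** Fix $n,T,G,D,\sigma,\beta,p$, and let $d$ be sufficiently large. For every $T$-epoch method, some instance satisfying Assumptions 1 and 3 has
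$$\mathbb E[F(\hat x)-F_*]\ge\max\Big\{\frac{GD}{16\sqrt{m_*T}},\ \beta D\Big\}.$$
The first bound holds with identical components $f_i=f$ and errors that sum to zero at every point.

**Theorem 5.** Suppose $\omega\triangleq n^{2^{-T}/6}\ge2$. There is an instance satisfying Assumptions 1 and 2 on which every linear-span $T$-epoch method, in every run, has
$$F(\hat x)-F_*\ge\frac{\omega\,GD}{20\,T\sqrt n}.$$

**Remark 4.** Theorems 2 and 4 give the minimax error $\Theta(GD/\sqrt{m_*T}+\beta D)$. For $\beta=0$, sampling without replacement therefore needs order $n/m_*$ times as many epochs as independent sampling. The case $\sigma=\beta=0$ shows that the rate in Theorem 1 is optimal.

**Remark 5.** Fix $\eta\in(0,1)$ and let $n\to\infty$. With exact subgradients, divide the best worst-case error of linear-span methods by $GD/\sqrt{nT}$. By Theorem 1, this ratio stays bounded if $T\ge(1+\eta)\log_2\log_2n$. By Theorem 5, it diverges if $T\le(1-\eta)\log_2\log_2n$.

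## 3 Theoretical analysis of CPG-RR algorithm

**Lemma 1.** Let $b_1,\dots,b_n$ be fixed vectors of norm at most $G$, with mean $\bar b$. If $Y$ is a function of $\pi_0,\dots,\pi_{j-1}$, then
$$|\mathbb E\langle b_{\pi_j}-\bar b,Y\rangle|\le G\sqrt{\mathbb E\|Y\|^2/(n-j)}.$$

*Proof.* The conditional mean of $b_{\pi_j}$ is the average over the $k=n-j$ unused indices, which form a uniform $k$-subset. This average has mean $\bar b$ and variance at most $\frac{n-k}{k(n-1)}G^2\le G^2/k$ [4, Lemma 1]. Apply the Cauchy–Schwarz inequality. ∎

Consider one epoch of Algorithm 1 from a fixed point $x^0$, with step size $\gamma$ and any proper closed convex $\psi$ in place of $\phi$. Write
$$g^j=g_{\pi_j}(x^j),\qquad\mu^j=\mathbb Ex^j,\qquad V_j=\mathbb E\|x^j-\mu^j\|^2,$$
and let $h^{j+1}=(x^j-x^{j+1})/\gamma-g^j\in\partial\psi(x^{j+1})$.

**Lemma 2.** Under Assumption 2, $V_j\le25n\gamma^2G^2$ for all $j\le n$. Moreover, for every fixed $u$ and $j<n$,
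$$f(\mu^{j+1})-f(u)+\mathbb E\langle h^{j+1},x^{j+1}-u\rangle\le\frac{\mathbb E\|x^j-u\|^2-\mathbb E\|x^{j+1}-u\|^2}{2\gamma}+\kappa_j\gamma G^2,\tag{5}$$
where $\kappa_j=2+5\sqrt{n/(n-j)}$ and $\sum_{j<n}\kappa_j\le12n$.

*Proof.* Define a deterministic sequence by $\bar x^0=x^0$ and $\bar x^{j+1}=\mathrm{prox}_{\gamma,\psi}(\bar x^j-\gamma\bar g(\bar x^j))$. Monotonicity of $\partial f_{\pi_j}$ gives
$$\langle g^j-\bar g(\bar x^j),x^j-\bar x^j\rangle\ge\langle g_{\pi_j}(\bar x^j)-\bar g(\bar x^j),x^j-\bar x^j\rangle.$$
Lemma 1 applies to the right side because $\bar x^j$ is deterministic. Let $R_j^2=\mathbb E\|x^j-\bar x^j\|^2$. Since the proximal operator is nonexpansive,
$$R_{j+1}^2\le R_j^2+\frac{2\gamma GR_j}{\sqrt{n-j}}+4\gamma^2G^2.$$
We have $\sum_{j<n}(n-j)^{-1/2}\le2\sqrt n$, so $R=\max_jR_j$ satisfies $R^2\le4\gamma G\sqrt nR+4n\gamma^2G^2$. Hence $\sqrt{V_j}\le R\le5\gamma G\sqrt n$.

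Next, apply the subgradient inequality at $x^j$ and at $\mu^j$:
$$\langle g^j,x^j-u\rangle\ge f_{\pi_j}(x^j)-f_{\pi_j}(u)\ge f_{\pi_j}(\mu^j)-f_{\pi_j}(u)+\langle g_{\pi_j}(\mu^j),x^j-\mu^j\rangle.$$
Since $\mathbb E\langle\bar g(\mu^j),x^j-\mu^j\rangle=0$, Lemma 1 yields
$$\mathbb E\langle g^j,x^j-u\rangle\ge f(\mu^j)-f(u)-5\gamma G^2\sqrt{n/(n-j)}.\tag{6}$$
With $\Delta_j=\|x^{j+1}-x^j\|$, the definition of $h^{j+1}$ gives
$$\langle g^j+h^{j+1},x^{j+1}-u\rangle=\frac{\|x^j-u\|^2-\|x^{j+1}-u\|^2-\Delta_j^2}{2\gamma}.$$
Also $\langle g^j,x^{j+1}-x^j\rangle\ge-G\Delta_j$ and $f(\mu^{j+1})\le f(\mu^j)+G\,\mathbb E\Delta_j$. Combine these with (6) and use $2G\Delta_j-\Delta_j^2/(2\gamma)\le2\gamma G^2$ to obtain (5). ∎

**Lemma 3.** For $\psi=\phi$ and every $\rho>0$,
$$\mathbb EM_\rho(x^n)\le M_{\rho+n\gamma}(x^0)+25n\gamma^2G^2/\rho.$$

*Proof.* By the subgradient and Jensen inequalities, the left side of (5) is at least $F(\mu^{j+1})-F(u)$. Put $\rho_j=\rho+(n-j)\gamma$ and $\lambda=\gamma/\rho_j$, and let $u$ attain $M_{\rho_j}(\mu^j)$. This point is deterministic. Testing the next envelope at $(1-\lambda)u+\lambda\mu^{j+1}$ gives
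$$M_{\rho_{j+1}}(\mu^{j+1})\le F(u)+\lambda\big(F(\mu^{j+1})-F(u)\big)+\frac{\|\mu^{j+1}-u\|^2}{2\rho_j},$$
because $(1-\lambda)^2/\rho_{j+1}\le1/\rho_j$. Insert (5) and use $\mathbb E\|x^j-u\|^2=\|\mu^j-u\|^2+V_j$:
$$M_{\rho_{j+1}}(\mu^{j+1})\le M_{\rho_j}(\mu^j)+\frac{V_j-V_{j+1}}{2\rho_j}+\frac{\kappa_j\gamma^2G^2}{\rho}.$$
Sum over $j$ and use $\mathbb EM_\rho(x^n)\le M_\rho(\mu^n)+V_n/(2\rho)$. Since $V_0=0$, the variance terms total
$$\sum_{j=1}^nV_j\Big(\frac1{2\rho_j}-\frac1{2\rho_{j-1}}\Big)\le\frac{25n\gamma^2G^2}{2\rho}.$$
The $\kappa_j$ terms total at most $12n\gamma^2G^2/\rho$. ∎

*Proof of Theorem 1.* Apply Lemma 3 to epoch $t$, conditionally on the past, with $\rho=nr_{t+1}$. Summation gives
$$\mathbb EM_{n\gamma_T}(x_T)\le M_{nr_0}(0)+25G^2\sum_{t<T}\frac{\gamma_t^2}{r_{t+1}},\qquad M_{nr_0}(0)\le F_*+\frac{D^2}{2nr_0}.$$
For $\rho=n\gamma_T$ and any $u$, strong convexity of the final proximal problem gives
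$$\phi(\hat x)+\frac{\|\hat x-u\|^2}{2\rho}\le\phi(u)+\frac{\|x_T-u\|^2}{2\rho}.$$
Adding $f(\hat x)\le f(u)+G\|\hat x-u\|$ shows that $F(\hat x)\le M_\rho(x_T)+\rho G^2/2$. This proves (2).

Now take the schedule (3). For $s=K-t\ge1$,
$$r_{t+1}\ge\frac\gamma K\Big(\frac{s(s-1)}2+1\Big)\ge\frac{\gamma s^2}{3K},$$
so the first $K$ terms of the sum in (2) total at most $3\gamma$. The others total at most $8\gamma$, because $\gamma_{K+j}^2/\gamma_{K+j+1}=2^{2-j}\gamma/K$. Finally, $r_0\ge\gamma K/2$ and $n\gamma_T\le2\gamma$. The right side of (2) is therefore at most
$$\frac{D^2}{n\gamma K}+276\gamma G^2\le\frac{34GD}{\sqrt{nK}}.\qquad∎$$

## 4 Theoretical analysis of RPG-RR algorithm

Put $b=4G/\sqrt m$, and define
$$\xi_t^j=\bar g(x_t^j)-g_t^j,\qquad\xi_t=\frac1m\sum_{j<m}\xi_t^j.$$
For the analysis only, define $\hat\xi_{T-1}$, $a_T$ and $x_T^0$ by one additional replay.

**Lemma 4.** Let Assumption 3 hold. Given the earlier epochs and the earlier entries of the current permutation, $\xi_t^j$ has mean of norm at most $b$ and second moment at most $2G^2$. Given epochs $0,\dots,t$, the mean of $\hat\xi_t$ is $\xi_t$. Moreover,
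$$\mathbb E\|\xi_t\|^2+\mathbb E\|\hat\xi_t\|^2\le CG^2/m.$$

*Proof.* Consider a call at a point $x$ determined by the past. Let $S$ be the set of earlier entries of the permutation, so $|S|\le2m\le n/2$. The index called is uniform outside $S$. The conditional mean of $\bar g(x)-g_i(x)$ is thus
$$\frac1{n-|S|}\sum_{i\in S}(g_i(x)-\bar g(x)).$$
By Hölder's inequality and (4), its norm is at most $2\sigma(2m/n)^q\le b$. The conditional second moment is at most $2\sigma^2\le2G^2$.

Split an average of $m$ such errors into conditional means and martingale differences. Its second moment is at most $2b^2+4G^2/m$. This applies to $\xi_t$ and to
$$\hat\xi_t-\xi_t=\frac1m\sum_{j<m}\big(g_{\pi_j}(x_t^j)-\bar g(x_t^j)\big).$$
Here $\pi$ is the permutation of epoch $t+1$. It is independent of epochs $0,\dots,t$, so this difference has conditional mean zero. ∎

To cover Theorem 3, allow epoch $t$ to use any proper closed convex $\psi_t$ with domain in $\mathcal B$, chosen before the epoch. Let $h_t^j\in\partial\psi_t(x_t^j)$ be the subgradient in the optimality condition of the descent step.

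**Lemma 5.** Let Assumptions 1 and 3 hold, and put $\Phi_t=\|a_t-x_*\|^2+\|x_t^0-x_*\|^2$. Then
$$\mathbb E\Big[f(y_t)-f(x_*)+\frac1m\sum_{j=1}^m\langle h_t^j,x_t^j-x_*\rangle\Big]\le\frac{\mathbb E[\Phi_t-\Phi_{t+1}]}{2\theta}+C\gamma G^2+2\beta D.\tag{7}$$

*Proof.* Drop the index $t$. Put $u=x_*$, $\Delta_j=\|x^{j+1}-x^j\|$ and $Q=\frac1m\sum_{j=1}^m\|x^j-a\|^2$. The optimality condition gives
$$\begin{aligned}\langle g^j+h^{j+1},x^{j+1}-u\rangle={}&\frac{\|a-u\|^2-\|x^{j+1}-u\|^2-\|x^{j+1}-a\|^2}{2\theta}\\&+\frac{\|x^j-u\|^2-\|x^{j+1}-u\|^2-\Delta_j^2}{2\gamma}.\end{aligned}$$
By convexity, Lipschitz continuity and $\|x^j-u\|\le2D$,
$$f(x^{j+1})-f(u)\le\langle g^j,x^{j+1}-u\rangle+\langle\xi^j,x^j-u\rangle+(G+\|g^j\|)\Delta_j+2\beta D.$$
Combine these, average over $j$, and apply Jensen's inequality. The expression inside the expectation on the left of (7) is at most
$$\begin{aligned}&\frac{\Phi_t-\|y-u\|^2-\|x^m-u\|^2-Q}{2\theta}+2\beta D\\&\quad+\frac1m\sum_{j<m}\Big[(G+\|g^j\|)\Delta_j-\frac{\Delta_j^2}{2\gamma}+\langle\xi^j,x^j-u\rangle\Big].\end{aligned}\tag{8}$$

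Write $x^j-u=(x^j-a)+(a-y)+(y-u)$. The first difference is known before the call, so Lemma 4 gives
$$\mathbb E\frac1m\sum_{j<m}\langle\xi^j,x^j-a\rangle\le b\,\mathbb E\Big[\sqrt Q+\frac1m\sum_{j<m}\Delta_j\Big].$$
The second difference contributes at most $\|\xi\|\sqrt Q$. For the third, unbiasedness of the replay gives
$$\mathbb E\langle\xi,y-u\rangle=\mathbb E\langle\hat\xi,y-u\rangle=\frac{\mathbb E[\|y-u\|^2-\|a_{t+1}-u\|^2]}{2\theta}+\frac\theta2\mathbb E\|\hat\xi\|^2.$$
Substitute these into (8), and absorb $\sqrt Q$ and $\Delta_j$ by Young's inequality. Besides the telescoping term and $2\beta D$, there remains
$$\frac\theta2\mathbb E\big[(b+\|\xi\|)^2+\|\hat\xi\|^2\big]+\frac{\gamma}{2m}\sum_{j<m}\mathbb E(G+b+\|g^j\|)^2.$$
This is at most $C\gamma G^2$ by Lemma 4, since $\theta=m\gamma$ and $\|g^j\|\le2G+\|\xi^j\|$. ∎

*Proof of Theorem 2.* With $\psi_t=\phi$, the left side of (7) is at least $\mathbb E[F(y_t)-F_*]$. Average over $t$ and use $\Phi_0\le2D^2$ to obtain the bound $D^2/(m\gamma T)+C\gamma G^2+2\beta D$. The claim follows from $m\ge m_*/8$. ∎

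*Proof of Theorem 3.* Let $\ell$ be the number of inner steps per epoch, $u=x_*$ and $\bar y=\frac1T\sum_ty_t$. Define
$$E=\mathbb E\Big[f(\bar y)-f(u)+\frac1{\ell T}\sum_{t<T}\sum_{j=1}^\ell\langle h_t^j,x_t^j-u\rangle\Big].$$
For Algorithm 2, Lemma 5 gives $E\le CGD/\sqrt{m_*T}+2\beta D$.

For Algorithm 1, let $\mathbb E_t$ condition on everything before the permutation of epoch $t$. By Lemma 2, the martingale differences $y_t-\mathbb E_ty_t$ have second moments at most $25n\gamma^2G^2=25D^2/T$. Hence
$$\mathbb Ef(\bar y)\le\frac1T\sum_t\mathbb Ef(\mathbb E_ty_t)+\frac{5GD}T.$$
Summing (5) and using Jensen's inequality gives $E\le13GD/\sqrt{nT}+5GD/T$.

In both cases, $u\in\mathcal B$ implies $\langle h_t^j,x_t^j-u\rangle\ge\tau^{-1}\langle x_t^j-2z_t+s_t,x_t^j-u\rangle$. The right side is convex in $x_t^j$, so
$$\frac1\ell\sum_j\langle h_t^j,x_t^j-u\rangle\ge\frac1\tau\langle y_t-2z_t+s_t,y_t-u\rangle.\tag{9}$$
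Compare $z_t$ with $z_t+\lambda(u-z_t)$ in the proximal problem. For $\lambda\in(0,1]$, this gives
$$\phi(z_t)-\phi(u)+\frac1\tau\langle z_t-s_t,z_t-u\rangle\le\frac{\varepsilon_t}\lambda+2\lambda GD.\tag{10}$$
The infimum of the right side is at most $\tilde\varepsilon_t=\varepsilon_t+3\sqrt{GD\varepsilon_t}$. The inner products on the right of (9) and in (10) add up to
$$\langle s_{t+1}-s_t,s_{t+1}-u\rangle\ge\tfrac12\big(\|s_{t+1}-u\|^2-\|s_t-u\|^2\big).$$
Therefore
$$\mathbb E\Big[f(\bar y)+\phi(\bar z)-F_*+\frac{\|s_T-u\|^2}{2\tau T}\Big]\le E+\frac{D^2}{2\tau T}+\frac1T\sum_t\tilde\varepsilon_t.$$
Finally, $\bar y-\bar z=s_T/T$, so
$$f(\bar z)-f(\bar y)\le\frac{G(\|s_T-u\|+D)}T\le\frac{\|s_T-u\|^2}{2\tau T}+\frac{3GD}{2T}.$$
Adding the last two inequalities proves the theorem. ∎

## 5 Theoretical analysis of the lower bounds

Both constructions force any query that makes progress to identify many samples already used in the epoch. Only those samples hold the next useful direction. Koren et al. [8] encoded used samples in the iterates of SGD; here the encoding is forced on general methods. The maximum-of-coordinates chain and the random rotation are standard [2, 19].

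### 5.1 Inexact gradients

*Proof of Theorem 4.* For the bound $\beta D$, take $f(x)=\pm\beta x_{(1)}$ and $g_i=0$. The two instances are indistinguishable, and every feasible output has average error $\beta D$ on them.

For the other bound, scale to $G=2$ and $D=1$. Suppose first that $m_*<n$.

**Step 1: the objective.** Let $k=\lceil m_*\rceil$ and $\alpha=\frac\sigma2(k/n)^q$, so that $k^{-1/2}\le\alpha\le1$. Divide the *links* $1,\dots,J$, where $J=T(k+1)$, into $T$ consecutive blocks. Each block consists of $k$ *gates* followed by one *lock*. Put $\alpha_l=1$ for gates and $\alpha_l=\alpha$ for locks, and set
$$\epsilon=\Big(\sum_l\alpha_l^{-2}\Big)^{-1/2}\ge\frac1{2\sqrt{m_*T}},\qquad\Delta=\frac\epsilon{4J},\qquad\rho=\frac{\sigma\Delta}{5n}\le\frac\Delta5.$$
Let $u_l$ and $u_{l,i}$, for $l\in[J]$ and $i\in[n]$, form an orthonormal basis of $\mathbb R^N$. For a linear isometry $U:\mathbb R^N\to\mathbb R^d$, define
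$$f_i(x)=f(x)=\max_{l\in[J]}\big\{\alpha_l\langle Uu_l,x\rangle+(J-l)\Delta\|x\|\big\}.$$
This function is convex and $2$-Lipschitz. The unit vector $-\epsilon\sum_lUu_l/\alpha_l$ shows that $F_*\le-3\epsilon/4$.

**Step 2: the oracle.** Write $x^\circ=x/\|x\|$, with $0^\circ=0$, and let $y=U^{\mathsf T}x^\circ$ have coordinates $y_l,y_{l,i}$. The *active* link $l$ is the smallest maximizer of $\alpha_ly_l-l\Delta$. The answer is $g_i(x)=Uc+(J-l)\Delta x^\circ$, where
$$c=\begin{cases}u_l+\sigma\big(u_{l,i}-\frac1n\sum_{i'}u_{l,i'}\big),&l\text{ a gate},\\[2pt]\frac{n\alpha}k\,\mathbf 1\{i\in S(x)\}\,u_l,&l\text{ a lock}.\end{cases}$$
To form $S(x)$, select the smallest minimizer of $i\mapsto y_{l',i}$ for each gate $l'$ in the block of $l$. Pad the result to $k$ elements by a fixed rule.

The average answer is $\alpha_lUu_l+(J-l)\Delta x^\circ\in\partial f(x)$, so the errors sum to zero. Their $p$-mean is at most $\sigma$ at a gate and at most $\alpha((n/k)^q+1)\le\sigma$ at a lock.

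**Step 3: rotation.** Draw $U$ uniformly. We claim that, for large $d$, the following holds with probability at least $1/2$: at every query and at the output, $y$ is within $\rho$ of the span $W$ of the earlier vectors $c$.

Fix the method's randomness and a list of at most $nT$ possible pairs $(c,l)$. Feed the method answers built from this list. Its next point depends on $U$ only through the restriction of $U$ to the span $W$ of the listed vectors. Given that restriction, $U$ maps $W^\perp$ uniformly into $(UW)^\perp$. Hence
$$\mathbb E\operatorname{dist}(y,W)^2\le N/(d-N).$$
The number of lists is finite and independent of $d$, and the actual run follows one of them. Markov's inequality and a union bound prove the claim. We work on this event.

**Step 4: one block per epoch.** Call a link *revealed* once it has produced an answer with $c\ne0$. An unrevealed link has $|y_l|\le\rho<\Delta/2$. The active link therefore never exceeds the first unrevealed one.

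Number the epochs $1,\dots,T$. We show by induction that lock $t$ is unrevealed at the end of epoch $t$. By the preceding case, or trivially for $t=1$, block $t$ has produced no answer before epoch $t$. Suppose its lock $l$ is active and unrevealed at a call in epoch $t$. Every gate $l'$ of the block then has $y_{l'}\le\rho-\Delta$.

Let $y'$ be the projection of $y$ onto $W$. There are coefficients $\lambda_i$, vanishing unless sample $i$ has answered gate $l'$, such that
$$\sum_i\lambda_i=y'_{l'}\le-\frac\Delta2,\qquad y'_{l',i}=\sigma\Big(\lambda_i-\frac1n\sum_{i'}\lambda_{i'}\Big).$$
Some $\lambda_i$ is at most $-\Delta/(2n)$. Since $2\rho<\sigma\Delta/(2n)$, every minimizer of $i\mapsto y_{l',i}$ has answered gate $l'$.

Each call answers only one link, and each sample is called at most once in epoch $t$. The $k$ selected indices are therefore distinct and were all used earlier in the epoch. The current index lies outside $S(x)$, so $c=0$. This completes the induction.

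Link $J$ is never revealed, so a feasible output has $F(\hat x)\ge-\rho\ge-\epsilon/4$. The expected error, averaged over $U$, is at least $\epsilon/4\ge GD/(16\sqrt{m_*T})$. Some fixed $U$ attains this bound.

If $m_*=n$, use $J=nT+1$ gates and no locks, with $c=u_l$ and $\rho=\Delta/5$. Each call reveals at most one link, and the same conclusion follows. ∎

### 5.2 Exact subgradients

*Proof of Theorem 5.* Take $D=1$, $N=nT$ and $k=\lceil n^{2/3}/4\rceil\le n^{2/3}$. Define
$$b_1=\frac{\omega}{2\sqrt N},\qquad b_{t+1}=\frac{\omega^{2^t}}{\sqrt N},\qquad B_t=\prod_{s\le t}\big(b_s\sqrt N\big)=\tfrac12\omega^{2^t-1}.$$
Since $\omega\ge2$ and $\omega^{2^T}=n^{1/6}$, for $t\in[T]$ we have
$$b_t\le1,\qquad2b_1B_t\le b_{t+1},\qquad b_1B_t\le\frac kn,\qquad\sqrt{\frac kN}\sum_{s=1}^TB_s\le\frac12.\tag{11}$$

**Step 1: the components.** Let $M>N$ be a large integer and
$$\mathcal A=\{(S,j):S\subseteq[n],\ |S|=k,\ j\in[M]\}.$$
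Define Euclidean spaces $E_0=\mathbb R$ and $E_t=E_{t-1}^{\mathcal A}$. The variable $x$ consists of $u_0\in E_0$ and, for each *level* $t\in[T]$,
$$v_{t,l},\ y_{t,l,i}\in E_{t-1}\quad(l\in[k],\ i\in[n]),\qquad z_t,\ u_t\in E_t.$$
Put $\hat u_0=u_0-1$ and $\hat u_t=u_t$ for $t\ge1$. Let $P_i$ project $E_t$ onto the blocks $(S,j)$ with $i\in S$. Set $f_i=\sum_t(H_{t,i}+R_{t,i})$, where
$$\begin{aligned}H_{t,i}(x)&=\max\Big\{\max_{l\in[k]}\|b_t\hat u_{t-1}+v_{t,l}+y_{t,l,i}\|,\ \max_{a\in\mathcal A}\|b_t\hat u_{t-1}+z_{t,a}\|\Big\},\\R_{t,i}(x)&=\|P_i(z_t-u_t)\|.\end{aligned}$$
For fixed $i$, the terms $H_{t,i}$ involve disjoint variables, and so do the terms $R_{t,i}$. Thus $f_i$ is convex with Lipschitz constant at most $\sqrt{3T}+\sqrt{2T}\le4\sqrt T$. All $f_i$ vanish when $u_0=1$ and the other variables are zero, so $F_*=0$.

**Step 2: the oracle.** The oracle adds one subgradient of each term, choosing zero for any term that vanishes. If $H_{t,i}>0$, it uses the gradient of one maximizing piece. It prefers, in this order:

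1. a piece $l\in[k]$;
2. a piece $a$ with $z_{t,a}\ne0$;
3. a piece $(S,j)$ with $S\subseteq Y_t\triangleq\{i':y_{t,l,i'}\ne0\text{ for some }l\}$;
4. any other piece.

Remaining ties are broken by a fixed rule.

The gradient of a piece of $H_{t,i}$ places some $b_tc$ in $u_{t-1}$. It places $c$ either in both $v_{t,l}$ and $y_{t,l,i}$, or in $z_{t,a}$. The gradient of $R_{t,i}$ has the form $(w,-w)$ in $(z_t,u_t)$. Hence every point in the span of the answers satisfies
$$v_{t,l}=\sum_iy_{t,l,i},\quad z_t=c_t+w_t,\quad u_t=-w_t+b_{t+1}\Sigma_{t+1},\quad u_0=b_1\Sigma_1,\tag{12}$$
where $\Sigma_t=\sum_lv_{t,l}+\sum_ac_{t,a}$ and $\Sigma_{T+1}=0$. Here $y_{t,l,i}$ and $c_{t,a}$ vanish unless the corresponding piece has been used, so $c_t$ has at most $N$ nonzero blocks. Also, $w_t=0$ until some $R_{t,i}$ has contributed a nonzero vector.

**Step 3: one level per epoch.** We claim that through epoch $t$, neither the terms $R_{t,i}$ nor any term of a higher level contributes a nonzero vector. By induction on $t$, no term of level $t$ or higher contributed before epoch $t$.

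Within epoch $t$, we also maintain that every level-$t$ piece $(S,j)$ used so far has $S$ consisting of samples already called in this epoch. Suppose both statements hold before a call to sample $i$. By (12), $u_t$ and all higher-level variables vanish, and $P_iz_t=0$. Thus $R_{t,i}$ and all higher-level terms vanish.

It remains to check the piece chosen when $H_{t,i}>0$. The first two preferences introduce no new $(S,j)$. If neither applies, then $H_{t,i}=\|b_t\hat u_{t-1}\|$ and no piece $l$ is maximizing. Since $y_{t,l,i}=0$, this forces $v_{t,l}\ne0$ for every $l$.

By (12), each $l$ has an index $i_l$ with $y_{t,l,i_l}\ne0$. These indices are distinct, because each earlier call in the epoch used at most one level-$t$ piece. Hence $|Y_t|\ge k$, and all members of $Y_t$ have already been called in this epoch. As $M>N$, some $(S,j)$ with $S\subseteq Y_t$ has $z_{t,(S,j)}=0$ and is therefore maximizing. The third preference applies, which proves the claim.

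In particular, the output has $u_T=0$.

**Step 4: the error.** Let the output satisfy $\|x\|\le1$. From (12),
$$\|\Sigma_t\|\le\sqrt k+\sqrt N\|c_t\|,\qquad\|c_t\|\le\|z_t-u_t\|+2\|u_t\|+b_{t+1}\|\Sigma_{t+1}\|.$$
Iterating from $|u_0|=b_1\|\Sigma_1\|$ gives
$$1\le|\hat u_0|+\sum_{t=1}^TB_t\Big(\sqrt{k/N}+\|z_t-u_t\|+2\|u_t\|\Big).$$
Multiply by $b_1$, and use (11) and $u_T=0$:
$$\frac{b_1}2\le\sum_{t=1}^T\Big(b_t\|\hat u_{t-1}\|+\frac kn\|z_t-u_t\|\Big).\tag{13}$$
Some block of $z_t$ has norm at most $M^{-1/2}$, so $H_{t,i}\ge b_t\|\hat u_{t-1}\|-M^{-1/2}$. Since $\frac1n\sum_iP_i=\frac knI$, the triangle inequality gives $\frac1n\sum_iR_{t,i}\ge\frac kn\|z_t-u_t\|$. For large $M$, (13) therefore yields
$$f(x)\ge\frac{b_1}2-\frac T{\sqrt M}\ge\frac{\omega}{5\sqrt{nT}}.$$
Replacing $f_i(x)$ by $\frac{GD}{4\sqrt T}f_i(x/D)$ completes the proof. ∎

## 6 Conclusion

The cost of sampling without replacement in nonsmooth convex optimization depends on whether the individual answers are exact. With exact subgradients, RR matches independent sampling after about $\log_2\log_2n$ epochs. With errors, even errors that cancel at every point, an epoch is worth only $m_*$ independent samples in the worst case, and replay attains this limit.

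The lower bounds require high dimension, and Theorem 5 is proved only for linear-span methods. The optimality of the additional terms in Theorem 3 is not established here. The sharp inexact rate under a prescribed smoothness constant also remains open.
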